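\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\X}{\mathcal{X}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\ddim}{ddim}
\DeclareMathOperator{\cost}{cost}
\DeclareMathOperator{\sgn}{sgn}

\title{Greedy Metric Dimensionality Reduction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gottlieb, Kontorovich and Krauthgamer proved that the subset of low doubling
dimension that best fits a finite metric space can be approximated in
near-linear time, up to constant factors in cost and in dimension. Their proof
rounds a linear program built on a hierarchy of nets. We give a short greedy
proof of the same theorem, with the same runtime and smaller constants. The
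algorithm removes disjoint, nearly equilateral sets, labels each point by the
scale at which it was removed, and thins the input according to these labels.
We also derive their generalization bound by a direct argument.
\end{abstract}

\section{Introduction}

Data in a high-dimensional metric space often lies close to a set of much lower
dimension. Gottlieb, Kontorovich and Krauthgamer \cite{GKK} showed that
Lipschitz classifiers generalize well on such data. To use this fact one has to
find the low-dimensional set, a task that PCA performs in the Euclidean case.
They therefore posed the \emph{Low-Dimensional Mapping} (LDM) problem: given an
$n$-point metric space $(S,\rho)$ and $d\ge1$, minimize $\sum_{v\in S}\rho(v,T)$
over subsets $T\subseteq S$ of doubling dimension at most $d$.

Their main algorithmic theorem \cite[Theorem 5.1]{GKK} produces, in time
$2^{O(\ddim(S))}n+O(n\log^4n)$, a subset of dimension $O(d)$ whose cost is within
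a constant factor of this minimum. The proof first aligns an optimal solution
with a fixed hierarchy of nets. It then encodes sub-hierarchies in an integer
program, rounds the linear relaxation level by level, and adapts that relaxation
to Young's packing and covering solver \cite{Young}.

\paragraph{Our contribution.}
We prove this theorem in full by a greedy argument
(Theorem~\ref{thm:main} in Section~\ref{sec:alg}). A large set whose distances
are all of order $r$ is a \emph{witness} of high dimension: at least half of its
points are at distance $\Omega(r)$ from any $d$-dimensional set. We remove
disjoint witnesses, largest scale first, and label each removed point with the
scale of its witness. The labels then sum to at most the optimal cost. Next we
scan all of $S$ by increasing label, and keep a point unless a point already
kept lies within a constant times its label. The labels pay for the cost of the
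result. Its dimension is low because, at each scale $r$, the points with label
at least $r$ are isolated in it, and the remaining points have been cleared of
witnesses.

The runtime is obtained by implementing these steps with approximate nearest
neighbor queries. The only outside result needed is the search structure of Cole
and Gottlieb \cite{CG}, on which \cite{GKK} also draws to build its hierarchy.
The factors we obtain are $256$ in cost and $12$ in dimension, against $624$ and
$82+o(1)$ in \cite{GKK}, and the aspect ratio of $S$ plays no role.

To cover the statistical half of \cite{GKK} as well, Section~\ref{sec:stat}
reproves its generalization bound without covering the function class or
evaluating an entropy integral. Sections~\ref{sec:stat} and~\ref{sec:alg} are
independent of each other.

\paragraph{Related work.}
We know of no proof of the LDM theorem other than that of \cite{GKK}. The work
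closest to ours is by Gottlieb and Krauthgamer \cite{GK}, who minimize the
\emph{number} of points that must be deleted to reach low dimension. The notion
of a witness set, and the idea of removing witnesses greedily, come from there.
That problem was regarded in \cite{GKK} as calling for different techniques from
LDM. We show that witnesses suffice for LDM too, if their scales are used as
radii in a final thinning step.

Thinning in order of radius is familiar from facility location, for example from
the algorithm of Mettu and Plaxton \cite{MP}. Ignoring distances polynomially
smaller than the current scale is a standard way to avoid the aspect ratio; see
Har-Peled and Mendel \cite{HM}. The argument of Section~\ref{sec:stat} adapts
the multiscale method used to bound the Wasserstein convergence of empirical
measures \cite{BLG,WB}.

\section{Definitions and notation}

\paragraph{Metric spaces.}
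We work in a metric space $(\X,\rho)$. For finite $T$ we write
$\rho(v,T)=\min_{w\in T}\rho(v,w)$, and $B(x,r)$ denotes a closed ball. A set is
\emph{$a$-separated} if all distances between its distinct points exceed $a$,
and \emph{$(a,b]$-spaced} if they all lie in $(a,b]$. Every point of a set is
within distance $a$ of any inclusion-maximal $a$-separated subset of it.

\paragraph{Doubling dimension.}
We let $\ddim(T)$ be the least $d$ such that every ball of the space $T$ is
covered by at most $2^d$ balls of $T$ of half the radius. For an integer
$j\ge0$,
\begin{equation}\label{eq:pack}
|P|\le 2^{(j+1)\ddim(T)}
\qquad\text{for every $(a,2^ja]$-spaced set $P\subseteq T$.}
\end{equation}
Indeed, $P$ lies in a ball of radius $2^ja$, and after $j+1$ halvings each
covering ball holds at most one point of $P$.

\paragraph{Proximity search.}
Evaluating a distance, an arithmetic operation, and rounding to a power of two
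each take unit time.

\begin{theorem}[Cole and Gottlieb \cite{CG}]\label{thm:ann}
Let $S$ be an $n$-point metric space. A subset $U\subseteq S$ can be maintained
deterministically, in time $2^{O(\ddim(S))}\log n$ per operation, under
insertions, deletions and queries. A query at $x\in S$ returns a point $u\in U$
with $\rho(x,u)\le2\rho(x,U)$, unless $U$ is empty.
\end{theorem}

Below, an \emph{operation} means one such insertion, deletion or query.

\paragraph{Thinning.}
Suppose each point $v$ of a set $A\subseteq S$ has a radius $t(v)\ge0$. To
\emph{thin} $A$, scan it in nondecreasing order of radius. At each $v$, query
the set of points kept so far. Discard $v$ if the answer is within distance
$t(v)$ of $v$, and keep it otherwise. This takes one sort and $O(|A|)$
operations, and the set $A'$ of kept points satisfies
\begin{align}
\rho(v,A')&\le t(v)&&\text{for all $v\in A$,}\label{eq:cover}\\
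\rho(u,v)&>\tfrac12\max\{t(u),t(v)\}&&\text{for all distinct $u,v\in A'$.}
\label{eq:sep}
\end{align}
To see \eqref{eq:sep}, let $v$ be the later of the two points. Then
$t(v)\ge t(u)$, and the answer at $v$ was at distance more than $t(v)$ and at
most $2\rho(u,v)$.

\section{Generalization for nearly low-dimensional samples}
\label{sec:stat}

In this section $\X$ has diameter at most $1$, and $F_L$ is the class of
$L$-Lipschitz functions $\X\to[-1,1]$. As in \cite{GKK}, a sample
$x_1,\ldots,x_n$ is \emph{$(\eta,d)$-elastic}, where $d\ge1$, if there is a set
$\tilde S=\{\tilde x_1,\ldots,\tilde x_n\}\subseteq\X$ with
$\ddim(\tilde S)\le d$ and $\frac1n\sum_i\rho(x_i,\tilde x_i)\le\eta$. The
Rademacher complexity on the sample is
$\hat R_n(F_L)=\frac1n\E\sup_{f\in F_L}\sum_i\sigma_if(x_i)$, where the
$\sigma_i$ are independent uniform signs.

\begin{theorem}\label{thm:rad}
On an $(\eta,d)$-elastic sample,
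$\hat R_n(F_L)\le n^{-1/2}+L\bigl(\eta+10n^{-1/(d+1)}\bigr)$.
\end{theorem}

\begin{proof}
Let $m=n^{1/(d+1)}$ and $J=\lfloor\log_2m\rfloor$. Form a tree of balls of
$\tilde S$ whose root has radius $1$, and in which each ball is covered by at
most $2^d$ children of half its radius. For each $i$, descend from the root
through balls containing $\tilde x_i$, and let $c_0(i),\ldots,c_J(i)$ be their
centers. Then
\[
f(x_i)=f(c_0(i))+\sum_{j=1}^J\bigl[f(c_j(i))-f(c_{j-1}(i))\bigr]
+\bigl[f(x_i)-f(c_J(i))\bigr].
\]
The first term does not depend on $i$, so it contributes at most $n^{-1/2}$ to
$\hat R_n(F_L)$. The last contributes at most $L(\eta+2^{-J})\le L(\eta+2/m)$.

The $j$th middle term has absolute value at most $3L2^{-j}$, and depends on $i$
only through the node visited at depth $j$. If $n_B$ indices visit node $B$, the
sum of their signs has expected absolute value at most $\sqrt{n_B}$. By
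Cauchy--Schwarz and $2^{jd}\le2^jm^{d-1}$, this term contributes at most
\[
\frac{3L2^{-j}}{n}\sum_{B\text{ at depth }j}\sqrt{n_B}
\le3L2^{-j}\sqrt{\frac{2^{jd}}{n}}\le\frac{3L2^{-j/2}}{m}.
\]
These bounds sum over $j\ge1$ to less than $8L/m$.
\end{proof}

This yields \cite[Theorem 4.5]{GKK}. Write
$\phi_\gamma(s)=\min\{1,\max\{0,1-s/\gamma\}\}$ for the margin loss.

\begin{corollary}
Let $(X_i,Y_i)_{i\le n}$ be iid copies of $(X,Y)\in\X\times\{-1,1\}$, and let
$\delta\in(0,1)$. With probability at least $1-\delta$, for all $f\in F_L$, all
$0<\gamma<\min\{1,L\}$, and all $(\eta,d)$ for which the sample is elastic,
\begin{align*}
\mathbb P(\sgn f(X)\ne Y)\le\frac1n\sum_i\phi_\gamma(Y_if(X_i))
&+\frac{4L}{\gamma}\bigl(\eta+11n^{-1/(d+1)}\bigr)\\
&+\sqrt{\frac{\log\log_2(2L/\gamma)}{n}}+3\sqrt{\frac{\log(4/\delta)}{2n}}.
\end{align*}
\end{corollary}

\begin{proof}
The standard margin bound \cite[Theorem 4.5]{MRT} gives this inequality,
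uniformly in $f\in F_L$ and $\gamma\in(0,1)$, with $4\hat R_n(F_L)/\gamma$ as
the second term and $2/\gamma$ in place of $2L/\gamma$ in the third. For
$L\ge1$, substitute Theorem~\ref{thm:rad}. For $L<1$, apply the case $L=1$ with
margin $\gamma/L$ to $f/L$ clipped to $[-1,1]$. This changes neither the sign
nor the margin loss.
\end{proof}

\section{Approximating the dimension-distortion tradeoff greedily}
\label{sec:alg}

Fix an $n$-point set $S\subseteq\X$, where $n\ge2$, and a target dimension
$d\ge1$. For a finite nonempty $T\subseteq\X$, let
$\cost(T)=\sum_{v\in S}\rho(v,T)$. Our main result is the following.

\begin{theorem}\label{thm:main}
A deterministic algorithm computes, in time $2^{O(\ddim(S))}n+O(n\log^4n)$, a
set $V\subseteq S$ such that $\ddim(V)\le10d+2$ and $\cost(V)\le256\cost(T)$ for
every finite nonempty $T\subseteq\X$ with $\ddim(T)\le d$. In particular, $V$ is
a $(256,12)$-bicriteria approximation for LDM.
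\end{theorem}

The proof has two steps. Section~\ref{sec:wit} obtains $V$ from a suitable
family of disjoint witnesses, and Section~\ref{sec:find} finds such a family
within the stated time.

\subsection{From witnesses to a solution}
\label{sec:wit}

Let $k=\lceil2^{10d+1}\rceil$. A \emph{scale} is a number $r=2^i$ with
$i\in\mathbb Z$. A \emph{witness at scale $r$} is a $(10r,1000r]$-spaced subset
of $S$ with at least $k$ points.

Given a family of disjoint witnesses, each with a specified scale, let the
\emph{label} $\ell(v)$ of $v\in S$ be the scale of the witness containing $v$,
or $0$ if there is none. The family is \emph{saturated} if, for every scale $r$,
every $(32r,256r]$-spaced subset of $\{v\in S:\ell(v)<r\}$ has at most $k$
points.

\begin{lemma}\label{lem:solution}
Given a saturated family, let $V$ be obtained by thinning $S$ with radii
$t(v)=512\,\ell(v)$. Then $V$ satisfies the cost and dimension bounds of
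Theorem~\ref{thm:main}.
\end{lemma}

\begin{proof}
\emph{Cost.} Let $\ddim(T)\le d$, and let $P$ be a witness at scale $r$. Take
the points of $P$ that are within $4r$ of $T$, and move each to its nearest
point in $T$. Their pairwise distances then lie in $(2r,1008r]$, so by
\eqref{eq:pack} with $j=9$ there are at most $2^{10d}\le|P|/2$ of them. Hence
\[
\sum_{v\in P}\rho(v,T)\ge4r\cdot\frac{|P|}{2}=2\sum_{v\in P}\ell(v).
\]
Using \eqref{eq:cover} and summing over the disjoint witnesses, we get
$\cost(V)\le512\sum_{v\in S}\ell(v)\le256\cost(T)$.

\emph{Dimension.} Consider a ball of $V$ of radius $R>0$, and let $Q$ be a
maximal $R/2$-separated subset of it. The balls of radius $R/2$ around the
points of $Q$ cover it. Choose the scale $r$ with $64r\le R<128r$, so that $Q$
is $(32r,256r]$-spaced. If some point of $Q$ has label at least $r$, then by
\eqref{eq:sep} it is more than $256r$ from every other point of $V$, and
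$|Q|=1$. Otherwise $|Q|\le k$ by saturation. Thus $\ddim(V)\le\log_2k\le10d+2$.
\end{proof}

\subsection{Finding the witnesses}
\label{sec:find}

If speed is no concern, a saturated family is easy to find. Go through the
scales $r$ in decreasing order. In each ball $B(x,256r)$ with $x\in S$, take a
maximal $10r$-separated subset of the remaining points; if it has at least $k$
points, remove it as a witness and repeat. To make this fast, we look for
remaining points only near a few \emph{probes} at each scale.

\begin{lemma}\label{lem:probes}
In time $2^{O(\ddim(S))}n\log^2n$ one can compute $r/2$-separated sets
$N_r\subseteq S$, indexed by the scales $r$, with $\sum_r|N_r|=O(n\log n)$ and
the following property. In every $(32r,256r]$-spaced subset of $S$, all points
but at most one are within $2r$ of $N_r$.
\end{lemma}

\begin{proof}
Insert the points of $S$ into a search structure in any order. Just before
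inserting $x$, query at $x$; let $p(x)$ be the answer and $a(x)=\rho(x,p(x))$.
The first point gets $a(x)=\infty$. Obtain $N_r$ by thinning
\[
A_r=\{x\in S:\ r/n<a(x)\le516r\}
\]
with all radii equal to $r$. It is $r/2$-separated by \eqref{eq:sep}. Each $x$
belongs to $A_r$ for $O(\log n)$ scales, which can be read off from $a(x)$. So
the nonempty sets $A_r$ are listed by sorting $O(n\log n)$ pairs $(r,x)$, and
the size and time bounds follow.

It remains to show that if $32r<\rho(u,v)\le256r$, then $u$ or $v$ is within
$2r$ of $N_r$. Let $u'$ be the first point of $u,p(u),p(p(u)),\ldots$ with
$a(u')>r/n$. It is reached in fewer than $n$ steps of length at most $r/n$, so
$\rho(u,u')\le r$. Define $v'$ likewise. Then $u'\ne v'$, and by symmetry we may
assume that $u'$ was inserted after $v'$. This gives
$a(u')\le2\rho(u',v')\le516r$. Thus $u'\in A_r$, and $\rho(u,N_r)\le2r$ by
\eqref{eq:cover}.
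\end{proof}

\begin{lemma}\label{lem:family}
A saturated family can be computed in time $2^{O(\ddim(S))}n\log^2n$.
\end{lemma}

\begin{proof}
Keep the set $U$ of remaining points, initially $S$, in a search structure. Go
through the scales $r$ with $N_r\ne\emptyset$ in decreasing order. For each
$x\in N_r$, let $W=N_r\cap B(x,260r)$, and repeat the following \emph{trial}
until it fails.
\begin{enumerate}
\item Query $U$ at every $w\in W$, and retain the answer if it is within $4r$
of $w$.
\item Greedily choose a maximal $10r$-separated subset $P$ of the retained
answers.
\item If $|P|<k$, the trial fails. Otherwise, record $P$ with scale $r$ and
delete it from $U$.
\end{enumerate}
The recorded sets are disjoint. Each is a witness at its scale, since
$P\subseteq B(x,264r)$.

\emph{Saturation.} Let $Q$ be a $(32r,256r]$-spaced set of at least two points,
all with labels below $r$. These points stay in $U$ throughout scale $r$. By
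Lemma~\ref{lem:probes}, there is $Q'\subseteq Q$ with $|Q'|\ge|Q|-1$ such that
each $u\in Q'$ has a probe $w_u\in N_r$ within $2r$. Let $x$ be one of these
probes, and consider the failed trial at $x$ at scale $r$. Every $w_u$ is within
$260r$ of $x$, so it was queried. As $u\in U$, the answer was within $4r$ of
$w_u$ and was retained. Therefore
\[
\rho(u,P)\le2r+4r+10r=16r\qquad\text{for all $u\in Q'$.}
\]
Since $Q'$ is $32r$-separated, its points have distinct nearest points in $P$.
Hence $|Q|\le|P|+1\le k$.

\emph{Runtime.} To list $W$, store $N_r$ in a search structure and use repeated
queries, as in \cite{AV}: query at $x$ and delete the answer, for as long as the
answer is within $520r$ of $x$, and then reinsert the deleted points. These
points include all of $W$, and by \eqref{eq:pack} they number $2^{O(\ddim(S))}$.
So each listing and each trial takes time $2^{O(\ddim(S))}\log n$. There is one
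listing and one failed trial for each of the $O(n\log n)$ pairs $(r,x)$, and at
most $n$ trials succeed.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Compute a saturated family by Lemma~\ref{lem:family}, and thin $S$ as in
Lemma~\ref{lem:solution}. The total time is $2^{O(\ddim(S))}n\log^2n$. Since
$ab\le a^2+b^2$, this is at most $2^{O(\ddim(S))}n+O(n\log^4n)$.
\end{proof}

\section{Conclusion}

A single family of disjoint witnesses gives both a lower bound on the optimal
cost of LDM and the radii from which a solution is built. This is what makes the
linear program unnecessary. We have not optimized the constants, and it would be
interesting to know the best tradeoff between the two approximation factors that
can be reached in near-linear time.

\end{document}
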